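# Self-adaptive stepsizes can overfit: lower bounds for full-batch gradient and golden ratio algorithms on smooth convex losses

Claude

*Autonomous unpublished manuscript*

**Abstract:** Self-adaptive stepsize rules are meant to replace knowledge of a Lipschitz constant. We show that, on a fixed training set, this replacement can have an exponential statistical cost. Consider unconstrained full-batch gradient descent on $n$ samples, with stepsizes given by an arbitrary deterministic function of the past iterates, values and gradients. Suppose that, for all small $\ell$ and in every dimension, the rule keeps its iterates bounded on $\ell$-smooth convex functions and converges there at a polynomial rate proportional to $\ell$. Then there is a distribution on convex, 1-smooth, 1-Lipschitz losses in dimension $O(n^3)$ for which, with high probability, every iterate has excess risk at least $(\log n)^{-C}$. The fixed stepsize 1 achieves $O(n^{-1/2})$ on the same class. The lower bound also holds for exact and Wolfe linesearch, and for the uncapped adaptive golden ratio algorithm with any fixed initial stepsize. For rules with a built-in stepsize ceiling, including the single-projection proximal algorithm SiPPA, it holds when the smoothness constant is polylogarithmic in $n$.

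**Keywords:** golden ratio; adaptive stepsize; stochastic variational inequality; generalization error; sample complexity; lower bound

**Mathematics Subject Classification:** 65K15, 68Q32, 90C15, 90C25, 90C60

## 1. Introduction

A stochastic convex optimization problem asks for a minimizer of the risk
$$F(x)=\mathbb E[f(x,\xi)],\qquad x\in\mathbb R^d. \tag{1.1}$$
It is the simplest case of the stochastic mixed variational inequality: find $x\in X$ such that
$$\langle \mathbb E[T(x,\xi)],v-x\rangle+g(v)-g(x)\ge 0\qquad\forall v\in X. \tag{1.2}$$
Indeed, one takes $T=\nabla f$, $g=0$ and $X=\mathbb R^d$. In learning applications the law of $\xi$ is unknown. One has an i.i.d. training set $S=(\xi_1,\dots,\xi_n)$ and makes repeated passes over
$$F_S(x)=\frac1n\sum_{i=1}^n f(x,\xi_i).$$
We measure the result by the excess risk
$$\mathcal E(x)=F(x)-\min_{\|v\|\le1}F(v).$$
A lower bound on $\mathcal E(x)$ also bounds from below $F(x)-\inf F$ and the gap $\max_{\|v\|\le1}\langle\nabla F(x),x-v\rangle$ of (1.2).

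Classical methods need the Lipschitz constant $L$ of the operator. Malitsky's adaptive golden ratio algorithm (aGRAAL) [2] replaces $L$ by difference quotients along the trajectory. The same idea drives adaptive gradient descent [3], the rule of Hoai, Vinh and Chung [4], and many refinements [5–8]. Dilshad, Al-Dayel, Nwawuru and Agarwal [1] combined the rule of [4] with the golden ratio update to obtain SiPPA for (1.2). Their analysis concerns fresh samples. Their experiments use a fixed medical data set, and they report a small gap between training and test loss as an advantage of the method. This raises the question studied here: does a self-adaptive stepsize preserve generalization?

With $L$ known, gradient descent on smooth convex losses is stable and has excess risk $O(n^{-1/2})$ in every dimension [9]. Empirical minimizers, in contrast, can overfit [10,11]. For nonsmooth losses, gradient descent is unstable [12], can overfit [13,14], and full-batch methods need polynomially more iterations than stochastic ones [15]. For smooth losses, Attia and Koren [16] proved exponential instability of Nesterov's method, and overfitting has been shown for sharpness-aware methods [17]. Other known costs of adaptivity concern the bias of minibatch linesearch [18] and unknown distance or gradient bounds [19]. We know of no earlier generalization lower bound that applies to all adaptive stepsize rules.

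**Motivation and contributions:** A counterexample for one rule leaves open the possibility that a more careful rule would notice the danger. We exclude that possibility.

i) We construct one learning problem, independent of the rule, that defeats every deterministic gradient stepsize rule which is efficient and bounded at a smaller smoothness scale (Theorem 1). The theorem also covers the golden ratio iteration, provided the rule makes no abrupt stepsize cuts at that scale.

ii) It follows that every parameter-free gradient rule, in the sense of Definition 2, needs $\exp(\varepsilon^{-c})$ samples to reach excess risk $\varepsilon$ on convex, 1-smooth, 1-Lipschitz losses (Corollary 1). The fixed stepsize needs $O(\varepsilon^{-2})$. Every iterate is bad, so early stopping does not help.

iii) The same conclusion holds for exact and Wolfe linesearch and for uncapped aGRAAL with any fixed initial stepsize (Theorems 2 and 4).

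iv) For SiPPA, capped aGRAAL and Armijo backtracking, no excess risk bound of the form $\mathrm{poly}(L)\,n^{-c}$ holds, whatever fixed parameters are used (Theorems 2 and 3).

All results concern unconstrained full-batch runs in a dimension that grows polynomially with $n$. The exponents are large, and we have not optimized them.

The construction uses the maximum-of-coordinates function of Nemirovski and Yudin [20], smoothed in the spirit of [21]. It also uses a penalty indexed by nearly orthogonal vectors, as in [11], and it records the sample in the iterate, as in [14]. The new ingredients are a cascade that amplifies this record whenever few iterations cover a large total stepsize, and a proof that no rule can detect the cascade.

**Organization:** Section 2 collects preliminary facts. Section 3 states the algorithm and the assumptions. Section 4 proves the main theorem, Section 5 applies it to specific methods, and Section 6 concludes.

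## 2. Preliminary

**Notation.** Norms are Euclidean. We write $e_i$ for coordinate vectors, $\mathbf 1$ for the all-ones vector and $\mathbf 1_A$ for the indicator of a set $A$. A function is $L$-smooth if its gradient is $L$-Lipschitz. Let $\chi(s)$ equal $0$ for $s\le0$, $s^2/2$ for $0\le s\le1$, and $s-1/2$ for $s\ge1$.

The Moreau envelope $\tilde h(x)=\min_v\{h(v)+\frac12\|x-v\|^2\}$ of a finite convex function $h$ is convex and 1-smooth. For a closed convex set $\mathcal C$, the envelope of $\operatorname{dist}(\cdot,\mathcal C)$ is $\chi(\operatorname{dist}(\cdot,\mathcal C))$.

**Definition 1.** Let $h$ be a maximum of finitely many affine functions, called its pieces. A piece is *competitive* at $x$ if its value at $x$ is at least $h(x)-4$.

**Lemma 1.** *Suppose that all slopes of $h$ have norm at most $\sqrt2$. Then $\max\{h-1,\inf h\}\le\tilde h\le h$, and $\nabla\tilde h(x)$ is a convex combination of the slopes of the pieces that are competitive at $x$.*

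*Proof.* The bounds follow from the definition of $\tilde h$ and the $\sqrt2$-Lipschitz continuity of $h$. The vector $u=\nabla\tilde h(x)$ belongs to $\partial h(x-u)$. It is therefore a convex combination of slopes of pieces that are maximal at $x-u$, and $\|u\|\le\sqrt2$. Between $x-u$ and $x$, the difference of any two pieces changes by at most $2\sqrt2\|u\|\le4$. □

**Lemma 2** (Taylor, Hendrickx and Glineur [22])**.** *Given finitely many triples $(x_i,f_i,g_i)$, there is a convex 1-smooth function $f$ on $\mathbb R^d$ with $f(x_i)=f_i$ and $\nabla f(x_i)=g_i$ if and only if*
$$f_i-f_j-\langle g_j,x_i-x_j\rangle\ge\tfrac12\|g_i-g_j\|^2\qquad\forall i,j.$$

**Lemma 3** (cf. [9])**.** *If the losses are convex, $L$-smooth and $L$-Lipschitz, then gradient descent on $F_S$ from $0$ with stepsize $1/L$ satisfies $\mathbb E\,\mathcal E(x_k)\le L/(2k)+2Lk/n$. For $n\ge4$ and $k=\lceil\sqrt n/2\rceil$, this is at most $3L/\sqrt n$.*

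*Proof.* The standard estimate gives $F_S(x_k)-F_S(v)\le L\|v\|^2/(2k)$ for every $v$. Gradient steps are nonexpansive, so replacing one sample moves $x_k$ by at most $2k/n$. Hence $\mathbb E[F(x_k)-F_S(x_k)]\le2Lk/n$. □

Let $n\ge4$, and let $\mathcal A$ be the family of $n$-element subsets of $\{1,\dots,n^3\}$.

**Lemma 4.** *There are unit vectors $c_A,c_A'\in\mathbb R^{d_0}$, with $d_0=O(n^2)$, and $\psi_A\in\mathbb R^{n^3}$ such that, for distinct $A,B\in\mathcal A$:*

*i) $0\le\langle c_A,c_B\rangle\le\frac14$, $\ \langle c_A',c_B\rangle\le0$ and $\langle c'_A,c_A\rangle=\frac34$;*

*ii) $\psi_A$ is constant and positive on $A$, $\ \langle\psi_A,\mathbf 1_A\rangle\ge n^{-2}$, $\ \langle\psi_B,\mathbf 1_A\rangle\le0$ and $\langle\psi_A,\psi_B\rangle\ge\frac14$.*

*Proof.* i) We use a Reed–Solomon code. Take a prime $q\in[24n,48n]$. Since $|\mathcal A|\le q^{3n}$, we can assign to the sets $A$ distinct polynomials over $\mathbb F_q$ of degree less than $3n$. Let $u_A\in\mathbb R^{q^2}$ be the normalized indicator of the graph of the polynomial assigned to $A$. Then $0\le\langle u_A,u_B\rangle\le1/8$. Put
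$$c_A=\big(\sqrt{7/8}\,u_A,\ \sqrt{1/8}\big),\qquad c'_A=\big(\sqrt{7/8}\,u_A,\ -\sqrt{1/8}\big).$$

ii) Let $b=1-1/(2n)$ and $\psi_A=(\mathbf 1_A-b\mathbf 1)/Z$, where the normalizing constant satisfies $Z\le n^{3/2}$. Then $\langle\psi_A,\mathbf 1_A\rangle=1/(2Z)\ge n^{-2}$ and $\langle\psi_B,\mathbf 1_A\rangle\le(n-1-bn)/Z<0$. Finally, $Z^2\langle\psi_A,\psi_B\rangle\ge(n^3-2n)b^2-1\ge n^3/4$. □

## 3. Algorithm

### 3.1. The iteration

**Algorithm 1** (full-batch golden ratio iteration). Fix $\alpha\in(0,1]$ and set $x_0=z_0=0$. For $k=0,1,\dots$, compute $g_k=\nabla F_S(x_k)$, choose $\lambda_k\ge0$, and set
$$x_{k+1}=z_k-\lambda_kg_k,\qquad z_{k+1}=(1-\alpha)z_k+\alpha x_{k+1}.$$

For $\alpha=1$ this is gradient descent. For $\alpha=1-1/\theta$ it is the update of [1,2] with parameter $\theta$. Unrolling the recursion gives
$$x_k=-\sum_{j<k}h_{kj}g_j,\qquad \alpha\lambda_j\le h_{kj}\le\lambda_j, \tag{3.1}$$
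$$x_{k+1}-x_k=-\lambda_kg_k+(1-\alpha)\lambda_{k-1}g_{k-1}, \tag{3.2}$$
where the last term is absent for $k=0$. We call step $k$ *firm* if $k=0$ or $\lambda_k\ge(1-\alpha^2)\lambda_{k-1}$.

A *rule* is any deterministic map from the history $(x_j,F_S(x_j),g_j)_{j\le k}$ to $\lambda_k$. It need not be continuous, and it may depend on $n$.

### 3.2. Assumptions

Put
$$M=1+\lceil3\log_2n\rceil,\qquad N=M+2,\qquad \varepsilon_n=\frac1{144N^3}.$$
Let $\mathcal B_\ell$ be the class of convex $\ell$-smooth functions on $\mathbb R^d$ that attain the minimum value $0$ in the unit ball. Fix $\ell>0$ and an integer $K\ge\max\{N,300/\alpha\}$. We assume that, when Algorithm 1 is run with the rule on any $f\in\mathcal B_\ell$ in place of $F_S$:

(A1) Efficiency: $\min_{k\le K}f(x_k)\le\ell\varepsilon_n$.

(A2) Boundedness: $\|x_k\|\le K$ for $k\le K$.

(A3) No abrupt cuts: every step $k<K$ is firm.

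**Remark 1.** Assumption (A3) is vacuous for gradient descent. A rule with the usual rate $O(\ell/k)$ satisfies (A1) with $K=O(\log^3n)$. Nothing is assumed about the rule's behaviour outside $\mathcal B_\ell$. In particular, it may react in any way to evidence of larger curvature.

## 4. Generalization analysis

Replacing $f$ by $\ell f$ and $\lambda_k$ by $\lambda_k/\ell$ leaves the iterates unchanged. We therefore take $\ell=1$ in the construction and in all proofs of this section.

### 4.1. The learning problem

Set
$$a=\sqrt{\varepsilon_n},\quad \mu=K^{-6},\quad\gamma=K^{-7},\quad H=K^{11},\quad\rho=K^{-21},\quad\rho_m=2^{m-M}\rho.$$
Note that $a\ge K^{-2}$ and $\rho_1\le\rho/n^3$. The sample $\xi$ is uniform on $\{1,\dots,n^3\}$. The variable is $x=(p,t,y)$, where $p\in\mathbb R^N$, $t\in\mathbb R$, and
$$y=(w^0,w^1,\dots,w^M),\qquad w^0\in\mathbb R^{n^3},\quad w^m\in\mathbb R^{d_0}\otimes\mathbb R^K\quad(m\ge1).$$

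*The visible part.* Let $o_i=6(N+1-i)$ and
$$h_0(p)=\max\Big\{0,\ \max_{i\le N}(p_i+o_i),\ \max_{i\le N}(-p_i-6N)\Big\}.$$
Define
$$P(p)=\tfrac{a^2}2\,\tilde h_0(p/a),\qquad Q(t)=\mu\,\chi(\tfrac12-t).$$
Both functions are nonnegative, convex and $\frac12$-smooth. They vanish at the corresponding coordinates of $x^\circ=(-ao,\frac12,0)$, and $\|x^\circ\|\le1$.

*The cascade.* Put $\psi_B^1=\psi_B$, and $\psi_B^m=-K^{-1/2}c_B\otimes\mathbf 1$ for $m\ge2$. For $1\le m\le M$ define
$$h_m(u,w)=\max\Big\{0,\ \max_{B\in\mathcal A,\ i\le K}\big(\gamma\langle\psi^m_B,u\rangle+\langle c_B\otimes e_i,w\rangle-6i\big)\Big\},$$
$$R_m(y)=\frac{\rho_m^2}{H}\,\tilde h_m\Big(\frac{Hw^{m-1}}{\rho_m},\frac{Hw^m}{\rho_m}\Big).$$
Each $R_m$ is nonnegative, convex and $H$-smooth, with $R_m(0)=0$ and $\|\nabla R_m\|\le\sqrt2\rho_m$.

*The penalty.* Write $w^M=\sum_iw^M_i\otimes e_i$ and $O(y)=-K^{-1/2}\sum_iw_i^M$. Let $\mathcal C_\xi$ be the convex cone generated by $\{c_B:\xi\in B\}$.

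The loss is
$$f(x,\xi)=P(p)+Q(t)+\rho\,\chi(2-w^0_\xi)+\sum_{m=1}^MR_m(y)+\chi\big(K^{27}\operatorname{dist}(O(y),\mathcal C_\xi)\big). \tag{4.1}$$
The third term writes the training set into $w^0$. The cascade then doubles the strength of this record $M-1$ times, and the last term charges unseen samples for it. The function $P$ forces the rule to take long steps, while $Q$ hides the cascade.

The odd stages $R_m$ act on disjoint variables, and so do the even stages. Hence their sum is $2H$-smooth. It follows that $f(\cdot,\xi)$ is nonnegative, convex, $K^{55}$-smooth and $K^{55}$-Lipschitz. The dimension is $O(n^3+n^2K\log n)$. For general $\ell$, we call the problem with losses $\ell f$ the problem $\mathcal P(n,K,\ell)$.

With probability at least $1-1/n$ the samples are distinct. From now on we work on this event and denote the set of samples by $A\in\mathcal A$. Put
$$R(y)=\frac\rho n\sum_{i\in A}\chi(2-w_i^0)+\sum_{m=1}^MR_m(y).$$
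This function is nonnegative, convex and $3H$-smooth, with $R(0)\le2\rho$ and $\|\nabla R\|\le4\rho$. Also $F(x^\circ)=F_S(x^\circ)\le2\rho$.

### 4.2. Behaviour of the iterates

The stepsizes in this subsection are arbitrary nonnegative numbers. Put $\tau_k=\sum_{j<k}\lambda_j$ and $k_0=0$. Let $k_m$ be the least $k$ with $\tau_k-\tau_{k_{m-1}}\ge2$, or $\infty$ if there is none. We call $[k_{m-1},k_m)$ the $m$th *block* and write $k_*=k_{M+1}$.

**Lemma 5.** *Let $V$ be the convex cone of all $y$ of the form*
$$w^0=b\mathbf 1_A-b'\psi_A\ \ (b,b'\ge0),\qquad w^m=c_A\otimes\omega^m\ \ (\omega^m\in\mathbb R^K),\qquad\omega^M\le0.$$
*At points with $y\in V$, the functions $F_S$ and $P+Q+R$ have the same value and gradient, and $-\nabla R(y)\in V$. The gradient of $R_m$ in $(w^{m-1},w^m)$ is*
$$\rho_m\big(\gamma\sigma^m\psi_A^m,\ c_A\otimes\pi^m\big),\qquad\pi^m\ge0,\quad\sigma^m=\langle\mathbf 1,\pi^m\rangle\le1. \tag{4.2}$$
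*In particular, $y_k\in V$ for all $k$.*

*Proof.* For $y\in V$, the vector $O(y)$ is a nonnegative multiple of $c_A$. It lies in $\mathcal C_\xi$ for every $\xi\in A$, so the last term of (4.1) and its gradient vanish on the training set.

Fix $m$ and $B\ne A$, and let $\kappa=\langle c_A,c_B\rangle\in[0,\frac14]$. Let $l_{B,i}$ be the linear part of piece $(B,i)$ of $h_m$, evaluated at the scaled argument. For $m\ge2$ we have $l_{B,i}=\kappa\,l_{A,i}$. For $m=1$, Lemma 4 gives
$$\langle\psi_B,w^0\rangle\le-b'/4\le\kappa\langle\psi_A,w^0\rangle,$$
so $l_{B,i}\le\kappa\,l_{A,i}$.

If $l_{A,i}<8$, then piece $(B,i)$ has value below $-4$. If $l_{A,i}\ge8$, then piece $(A,i)$ exceeds it by at least $6$. Thus it is never competitive, and Lemma 1 gives (4.2).

The coordinates of $w^0$ on $A$ are equal, so the negative gradient of the first term of $R$ is a nonnegative multiple of $\mathbf 1_A$. Together with (4.2), this gives $-\nabla R(y)\in V$. The last assertion follows from (3.1) by induction. □

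**Lemma 6.** *For every $k\le k_*$, the last coordinate of $p_k$ is zero, and*
$$P(p_k)\ge2\varepsilon_n,\qquad\|\nabla P(p_k)\|\ge\frac1{24N^2}.$$
*Moreover, if $k\le k_*$ and $\|p_j\|\le K$ for all $j\le k$, then $\tau_k\le K^5$.*

*Proof.* We show by induction on $k$ that $\nabla P(p_k)$ is supported on $\{1,\dots,m\}$ when $k$ lies in block $m\le M+1$.

By (3.1), the coordinates of $p_k$ beyond $m$ vanish. Coordinate $m$ has moved only during block $m$, with total stepsize less than $2$ and gradients of norm at most $a/2$. Its absolute value is therefore less than $a$. Hence $h_0(p_k/a)>o_m-1$, whereas the pieces involving later coordinates have values at most $o_m-6$. Lemma 1 completes the induction.

Since $N=M+2$, the last coordinate vanishes for $k\le k_*$. Then $h_0(p_k/a)\ge6$, so $P(p_k)\ge2a^2$, and the zero piece is not competitive. The two pieces involving one coordinate have nonpositive sum, so they cannot both be competitive. Therefore $\|\nabla P(p_k)\|_1=a/2$, which gives $\|\nabla P(p_k)\|\ge a/(2\sqrt N)=1/(24N^2)$.

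Finally, $z_j$ is a convex combination of $x_0,\dots,x_j$. Under the last hypothesis, $\lambda_j\|\nabla P(p_j)\|\le2K$ for $j<k$, so $\lambda_j\le48N^2K$. The steps in a block, apart from its last one, sum to less than $2$. Thus $\tau_k\le(M+1)(2+48N^2K)\le K^5$. □

We say that a run on $\mathcal P(n,K,\ell)$ **overfits** if both of the following hold.

(O1) $\mathcal E(x)\ge\ell\varepsilon_n$ whenever $x$ is an iterate, or a convex combination of iterates of norm at most $K$.

(O2) $\mathcal E(x_k)\ge\ell$ for all $k\ge K$. If also $\|x_k\|\le K$, then $F(x_k)-F_S(x_k)\ge\ell$.

**Lemma 7.** *If $k_*\le K$ and $\tau_{k_*}\le K^5$, then the run overfits.*

*Proof.* **Step 1: when a stage is fully active.** Let $s_k^m=\langle\psi_A^m,w_k^{m-1}\rangle$ be the input of stage $m$. By (3.1) and (4.2),
$$\omega_k^m=-\rho_m\sum_{j<k}h_{kj}\pi_j^m+\gamma\rho_{m+1}K^{-1/2}\Big(\sum_{j<k}h_{kj}\sigma_j^{m+1}\Big)\mathbf 1, \tag{4.3}$$
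where the second term is absent for $m=M$.

We claim that $\pi_k^m$ is supported on $\{1,\dots,k+1\}$ for $k<K$. By induction and (4.3), the coordinates $i\ge k+1$ of $\omega_k^m$ share one nonnegative value. Piece $(A,k+1)$ therefore exceeds every piece $(A,i)$ with $i>k+1$ by at least $6$, which proves the claim.

The value of piece $(A,k+1)$ is at least $H\gamma s_k^m/\rho_m-6K$. Since $H\gamma K^{-2}-6K=K^2-6K>4$, the zero piece is not competitive once $s^m_k\ge\rho_mK^{-2}$. Thus
$$k<K\ \text{ and }\ s_k^m\ge\rho_mK^{-2}\quad\Longrightarrow\quad\sigma_k^m=1. \tag{4.4}$$

**Step 2: each block activates the next stage.** We prove by induction on $m$ that $\sigma_k^m=1$ for $k_m\le k<k_*$.

Up to time $k_*$, the coordinates of $w^0$ on $A$ are at most $\rho K^5\le1$. The first term of $R$ therefore has gradient $-(\rho/n)\mathbf 1_A$. For $k_1\le k<k_*$, Lemma 4 and (3.1) give
$$s_k^1\ge2\alpha\rho n^{-3}-\gamma\rho_1K^5\ge\rho_1(2\alpha-K^{-2})\ge\rho_1K^{-2}.$$

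Suppose the statement holds for some $m<M$, and let $k_{m+1}\le k<k_*$. Stage $m$ was fully active throughout block $m+1$, so $\sum_jh_{kj}\sigma_j^m\ge2\alpha$. By (4.3),
$$s_k^{m+1}=\rho_mK^{-1/2}\sum_jh_{kj}\sigma_j^m-\gamma\rho_{m+1}\sum_jh_{kj}\sigma_j^{m+1}\ge\rho_{m+1}\big(\alpha K^{-1/2}-K^{-2}\big)\ge\rho_{m+1}K^{-2}.$$
In both cases (4.4) applies.

**Step 3: the record is permanent.** For every $k$ we have $O(y_k)=\beta_kc_A$, where
$$\beta_k=\rho K^{-1/2}\sum_{j<k}h_{kj}\sigma_j^M\ge0.$$
Stage $M$ was fully active throughout block $M+1$. Whatever the later stepsizes are, it follows that
$$\beta_k\ge2\alpha\rho K^{-1/2}\ge K^{-23}\qquad\forall k\ge k_*.$$

If $\xi\notin A$, then $\langle c_A',\cdot\rangle\le0$ on $\mathcal C_\xi$, so $\operatorname{dist}(\beta c_A,\mathcal C_\xi)\ge3\beta/4$ for $\beta\ge0$. A fresh sample lies outside $A$ with probability at least $1/2$. Consequently, whenever $O(y)=\beta c_A$ with $\beta\ge K^{-26}$, the expected penalty is at least $\frac12\chi(3K/4)\ge K/4$.

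**Step 4: the risk.** All terms of (4.1) are nonnegative, and $F(x^\circ)\le2\rho\le\varepsilon_n$. Hence $\mathcal E(x_k)\ge1$ for $k\ge k_*$ by Step 3, and $\mathcal E(x_k)\ge\varepsilon_n$ for $k\le k_*$ by Lemma 6.

Only the third and last terms of (4.1) depend on $\xi$. If $k\ge k_*$ and $\|x_k\|\le K$, this gives $F(x_k)-F_S(x_k)\ge K/4-\rho(2+K)\ge1$.

Now take a convex combination $x$ of iterates of norm at most $K$, with total weight $\nu$ on the indices $k>k_*$. If $\nu\le a/K$, then the last coordinate of its $p$-part is at least $-a$. Thus $h_0(p/a)\ge5$ and $P(p)\ge2\varepsilon_n$. Otherwise $\nu>K^{-3}$, so $\beta\ge K^{-26}$ and Step 3 applies. In both cases $\mathcal E(x)\ge\varepsilon_n$. □

The next lemma shows that the cascade leaves no evidence of its large curvature in the history.

**Lemma 8.** *Suppose that $\tau_k\le K^5$.*

*i) If $j<k$ and step $j$ is firm, then $t_{j+1}\ge t_j$ and*
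$$\|\nabla R(y_{j+1})-\nabla R(y_j)\|\le\sqrt{\mu/2}\,(t_{j+1}-t_j).$$
*In particular, $\|g_{j+1}-g_j\|\le\|x_{j+1}-x_j\|$.*

*ii) If all steps $j<k$ are firm, then some $\hat f\in\mathcal B_1$ has the same values and gradients as $F_S$ at $x_0,\dots,x_k$.*

*Proof.* i) By (3.1) and induction, $0\le t_j\le\mu K^5/2\le\alpha/8$ for $j\le k$. Hence
$$-Q'(t_j)=\mu(\tfrac12-t_j)\in\big[\tfrac\mu2(1-\tfrac\alpha4),\ \tfrac\mu2\big].$$
For $j\ge1$, firmness gives $(1-\alpha)\lambda_{j-1}\le\lambda_j/(1+\alpha)$. By (3.2),
$$t_{j+1}-t_j\ge\frac{\mu\lambda_j}2\Big(1-\frac\alpha4-\frac1{1+\alpha}\Big)\ge\frac{\alpha\mu\lambda_j}8,\qquad\|y_{j+1}-y_j\|\le8\rho\lambda_j.$$
These bounds also hold for $j=0$. Since $R$ is $3H$-smooth, the claim follows from
$$\frac{192H\rho}{\alpha\mu}=\frac{192}{\alpha K^4}\le\frac{0.64}{K^3}\le\sqrt{\mu/2}.$$
The last assertion uses the $\frac12$-smoothness of $P$ and $Q$.

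ii) Summing the inequalities in i) gives
$$\|\nabla R(y_i)-\nabla R(y_j)\|^2\le\tfrac\mu2(t_i-t_j)^2\qquad(i,j\le k). \tag{4.5}$$
We verify Lemma 2 for the triples $(x_j,F_S(x_j),g_j)$ together with $(x^\circ,0,0)$. Each inequality splits into contributions from $p$, $t$ and $y$.

The $p$-contribution satisfies the inequality on its own, because $P$ is convex and 1-smooth. Since $Q$ is quadratic on $[0,\frac12]$, the $t$-contribution has surplus
$$\tfrac12(\mu-\mu^2)(\Delta t)^2\ge\tfrac\mu4(\Delta t)^2,$$
where $\Delta t$ is the difference of the two $t$-coordinates.

For two iterates, convexity of $R$ and (4.5) show that the $y$-contribution has deficit at most $\frac\mu4(\Delta t)^2$.

For an iterate and $x^\circ$, in either order, use $R(y_j)\ge0$ and $R(y_j)-\langle\nabla R(y_j),y_j\rangle\le R(0)$. The deficit is at most $2\rho+8\rho^2$, while the surplus is at least $\frac\mu4(\frac38)^2$, which is larger.

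Lemma 2 now provides $\hat f$. It has value $0$ and gradient $0$ at $x^\circ$, so $\hat f\in\mathcal B_1$. □

### 4.3. The lower bound for arbitrary rules

**Theorem 1.** *Let $n\ge4$, $\alpha\in(0,1]$, $\ell>0$, and let $K\ge\max\{N,300/\alpha\}$ be an integer. The losses of $\mathcal P(n,K,\ell)$ are convex, $L$-smooth and $L$-Lipschitz with $L=K^{55}\ell$. With probability at least $1-1/n$ over the training set, Algorithm 1 overfits on this problem for every rule satisfying (A1)–(A3).*

*Proof.* We show by induction that, for $k\le\min\{k_*,K\}$, all steps before $k$ are firm, $\|x_j\|\le K$ for $j\le k$, and $\tau_k\le K^5$. This is clear for $k=0$.

Suppose it holds for some $k<\min\{k_*,K\}$. Lemma 8 provides $\hat f\in\mathcal B_1$ with the same history up to time $k$. The rule is deterministic, so on $\hat f$ it produces the same $\lambda_0,\dots,\lambda_k$ and the same $x_{k+1}$. By (A2) and (A3), step $k$ is firm and $\|x_{k+1}\|\le K$. Lemma 6 then gives $\tau_{k+1}\le K^5$, completing the induction.

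If $k_*\ge K$, apply Lemma 8 at time $K$. We obtain $\hat f\in\mathcal B_1$ on which the rule generates $x_0,\dots,x_K$. By Lemma 6,
$$\hat f(x_j)=F_S(x_j)\ge P(p_j)\ge2\varepsilon_n\qquad\forall j\le K,$$
which contradicts (A1). Hence $k_*<K$ and $\tau_{k_*}\le K^5$, and Lemma 7 applies. □

**Remark 2.** On this same problem, gradient descent with stepsize $1/L$ has expected excess risk at most $3K^{55}\ell/\sqrt n$. For polylogarithmic $K$, this is far below $\ell\varepsilon_n$ when $n$ is large. The rule in Theorem 1 may even be told $L$ and the distribution of the data. The failure comes from the requirement that it make fast progress when the observed curvature is small.

## 5. Applications

### 5.1. Parameter-free gradient descent

**Definition 2.** A rule for $\alpha=1$ is *parameter-free* if there are $C_0,r>0$ with the following property. For all sufficiently small $\ell$, in every dimension and for every $f\in\mathcal B_\ell$, the iterates satisfy $\|x_k\|\le C_0$ for all $k$, and
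$$\min_{j\le k}f(x_j)\le C_0\,\ell\,k^{-r}\qquad\text{for }k\ge C_0\log(1/\ell).$$

**Corollary 1.** *For every parameter-free rule there is a constant $C$ such that the following holds for all large $n$. There is a distribution on convex, 1-smooth, 1-Lipschitz losses in dimension $O(n^3)$ for which, with probability at least $1-1/n$,*
$$\inf_{k\ge0}\mathcal E(x_k)\ge(\log n)^{-C}. \tag{5.1}$$

*Proof.* Take $K=\max\{N,300,\lceil(C_0/\varepsilon_n)^{1/r}\rceil\}$ and $\ell=K^{-55}$. For large $n$ we have $K\ge C_0$ and $K\ge C_0\log(1/\ell)$, so (A1)–(A3) hold. Theorem 1 gives $L=1$ and $\mathcal E(x_k)\ge\varepsilon_nK^{-55}$ for all $k$. □

Thus a worst-case guarantee of excess risk $\varepsilon$ requires $n\ge\exp(\varepsilon^{-1/C})$, compared with $O(\varepsilon^{-2})$ in Lemma 3.

We give two examples. Write $L_k=\|g_k-g_{k-1}\|/\|x_k-x_{k-1}\|$, with $0/0=0$, and let $x^*$ be a minimizer of $f\in\mathcal B_\ell$ in the unit ball.

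*Polyak's rule* [23], with target value $0$, is $\lambda_k=f(x_k)/\|g_k\|^2$. On $\mathcal B_\ell$ it satisfies
$$\|x_{k+1}-x^*\|^2\le\|x_k-x^*\|^2-f(x_k)/(2\ell).$$
It is therefore parameter-free with $r=1$.

*Adaptive gradient descent* [3] uses
$$\lambda_k=\min\Big\{\sqrt{1+\nu_{k-1}}\,\lambda_{k-1},\ \frac1{2L_k}\Big\},\qquad\nu_k=\frac{\lambda_k}{\lambda_{k-1}}.$$
We initialize it with any $\lambda_0>0$ and with $\nu_0=1$, in place of the value $\infty$ used in [3]. The Lyapunov inequality of [3, Lemma 1] gives, for $k\ge1$,
$$\|x_k-x^*\|^2\le D,\qquad\min_{j\le k}f(x_j)\le\frac{D}{2\sum_{j=1}^k\lambda_j},$$
where $D=\|x_1-x^*\|^2+\frac12\|x_1\|^2+2\lambda_1\nu_1f(0)$. If $\ell\le1/\lambda_0$, then $D\le7$. The stepsize grows by a factor of at least $\sqrt2$ until it reaches $1/(2\ell)$, and it never falls below that value afterwards. So this rule is parameter-free with $r=1$, and (5.1) holds however small the fixed initial stepsize is.

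### 5.2. Linesearch

A linesearch makes additional queries, so it is not a rule in the sense of Section 3. The same learning problem nevertheless defeats it.

**Theorem 2.** *Let $\alpha=1$, $n\ge4$ and $b,\ell>0$. Suppose that a linesearch always ensures $F_S(x_{k+1})\le F_S(x_k)$. Suppose also that it returns $\lambda_k\ge b/\ell$ whenever $F_S$ is $\ell$-smooth, as a function of arc length, on each ray $x_j-\mathbb R_+g_j$ with $j\le k$. Let $K=\max\{300,N\lceil2/b\rceil\}$. Then the run on $\mathcal P(n,K,\ell)$ overfits with probability at least $1-1/n$.*

*Proof.* Normalize to $\ell=1$. Descent gives $P(p_k)\le F_S(0)\le4Na^2$. Hence $h_0(p_k/a)\le8N+1$, every coordinate of $p_k$ has absolute value at most $15Na$, and $\|p_k\|\le2$. By Lemma 6, $\tau_k\le K^5$ for $k\le k_*$.

By Lemma 5, $F_S=P+Q+R$ on the whole of each search ray. For $k<k_*$, its smoothness constant along that ray is at most
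$$\frac12+3H\,\frac{\|\nabla R(y_k)\|^2}{\|g_k\|^2}\le\frac12+3H(4\rho)^2(24N^2)^2\le1.$$
Thus $\lambda_k\ge b$ for $k<k_*$. Each block has at most $\lceil2/b\rceil$ steps, so $k_*\le K$, and Lemma 7 applies. □

Exact linesearch satisfies the hypothesis with $b=1$, and Wolfe linesearch with curvature parameter $c_2<1$ satisfies it with $b=1-c_2$. Both do so for every $\ell$. Choosing $\ell=K^{-55}$ proves (5.1) for them.

Armijo backtracking by halving from $\bar\lambda$, with sufficient-decrease constant $c_1\in(0,1)$, satisfies the hypothesis with $\ell=1/\bar\lambda$ and $b=1-c_1$.

### 5.3. Golden ratio algorithms

The full-batch form of the SiPPA rule [1] is
$$\lambda_k=\begin{cases}a_1/L_k,&\lambda_{k-1}L_k>a_0,\\(1+\eta_{k-1})\lambda_{k-1},&\text{otherwise,}\end{cases}$$
where $0<a_1<a_0<1$, $\eta_k\ge0$ and $\bar\lambda:=\lambda_0\prod_k(1+\eta_k)<\infty$.

The aGRAAL rule [2] can be written as
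$$\lambda_k=\min\Big\{\varrho\lambda_{k-1},\ \frac{\theta^2}{4\lambda_{k-2}L_k^2},\ \bar\lambda\Big\},\qquad\varrho=\frac1\theta+\frac1{\theta^2}. \tag{5.2}$$
Here $1<\theta<(1+\sqrt5)/2$, $\alpha=1-1/\theta$, $\lambda_{-1}=\theta\lambda_0$ and $0<\lambda_0\le\bar\lambda$.

**Theorem 3.** *Fix the parameters of SiPPA, or of aGRAAL with $\bar\lambda<\infty$. There are $\ell>0$, independent of $n$, and $K=O(\log n)$ such that, for every $n\ge4$, the run on $\mathcal P(n,K,\ell)$ overfits with probability at least $1-1/n$. In particular, $L=O(\log^{55}n)$, while every iterate has excess risk $\Omega(\log^{-3}n)$ and every iterate from time $K$ on has excess risk $\Omega(1)$.*

*Proof.* Take $\ell=a_0/\bar\lambda$ for SiPPA and $\ell=1/(2\bar\lambda)$ for aGRAAL. As long as all observed quotients satisfy $L_j\le\ell$, both rules produce nondecreasing stepsizes in $[\lambda_0,\bar\lambda]$. Put $K=\max\{\lceil300/\alpha\rceil,N\lceil2/(\lambda_0\ell)\rceil\}$ and normalize to $\ell=1$.

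Then $\tau_k\le K$ for $k\le K$. Nondecreasing steps are firm, so Lemma 8(i) shows inductively that $L_k\le1$ and that the stepsizes are nondecreasing up to time $K$. Hence $k_*\le K$, and Lemma 7 applies. □

Without the ceiling, the smoothness constant need not grow at all.

**Theorem 4.** *For aGRAAL with $\bar\lambda=\infty$ and any fixed $\lambda_0>0$, the conclusion of Corollary 1 holds.*

*Proof.* Take $K=\lceil\log^2n\rceil$ and $\ell=K^{-55}$, with $n$ large. After normalizing to $\ell=1$, the initial stepsize satisfies $K^{-56}\le\lambda_0\le1$.

**Total stepsize.** We use Malitsky's energy argument [2]. With $\vartheta_k=\theta\lambda_k/\lambda_{k-1}$, direct expansion gives, for $k\ge1$,
$$\begin{aligned}2\lambda_k\langle g_k,x_k-x^\circ\rangle={}&\tfrac1\alpha\big(\|z_k-x^\circ\|^2-\|z_{k+1}-x^\circ\|^2\big)-(1+\tfrac1\theta-\vartheta_k)\|x_{k+1}-z_k\|^2\\&-\vartheta_k\|x_k-z_k\|^2-\vartheta_k\|x_{k+1}-x_k\|^2+2\lambda_k\langle g_k-g_{k-1},x_k-x_{k+1}\rangle.\end{aligned}$$
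Rule (5.2) implies $\vartheta_k\le1+1/\theta$ and $4\lambda_k^2L_k^2\le\vartheta_k\vartheta_{k-1}$. Put
$$E_k=\tfrac1\alpha\|z_k-x^\circ\|^2+\tfrac12\vartheta_{k-1}\|x_k-x_{k-1}\|^2.$$
Young's inequality yields $2\lambda_k\langle g_k,x_k-x^\circ\rangle\le E_k-E_{k+1}$.

For $k\le k_*$, convexity and Lemma 6 give $\langle g_k,x_k-x^\circ\rangle\ge2\varepsilon_n-2\rho\ge\varepsilon_n$. Since $\|g_0\|\le1$, we also have $E_1\le5/\alpha$. Therefore
$$\tau_k\le1+\frac5{2\alpha\varepsilon_n}\le K^5\qquad(k\le k_*).$$

**Number of steps.** Along the run, $L_k\le3H$. The bound on $\tau_k$ and (5.2) therefore give $\lambda_k\ge\min\{\lambda_{k-1},K^{-28}\}$, and hence $\lambda_k\ge K^{-56}$, for $k<k_*$.

Suppose that step $j<k_*$ is firm and that $\lambda_{j-1},\lambda_j\le1/4$. Lemma 8(i) gives $L_{j+1}\le1$. Then (5.2) gives $\lambda_{j+1}=\varrho\lambda_j$, and step $j+1$ is firm as well.

Now consider consecutive indices below $k_*$ whose stepsizes are all at most $1/4$. Apart from boundedly many steps, this stretch consists of a part in which the stepsize shrinks by a factor less than $1-\alpha^2$ each time, followed by a part in which it grows by the factor $\varrho>1$. Both parts have length $O(\log K)$, because the stepsizes lie in $[K^{-56},1/4]$.

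Eight steps larger than $1/4$ complete a block. Thus $k_*=O(N\log K)\le K$ for large $n$, and Lemma 7 applies. □

## 6. Conclusions

For full-batch gradient descent, no deterministic rule that is parameter-free in the sense of Definition 2 retains the dimension-free generalization guarantee of the stepsize $1/L$. A problem that encodes and amplifies the training set can present exactly the same history as a much flatter problem, on which an efficient rule must take long steps. The same construction defeats standard linesearches and the adaptive golden ratio algorithms considered here.

These are worst-case statements. They do not concern algorithms that draw fresh samples, and they do not contradict the low-dimensional experiments of [1]. Nor do they apply to suitably regularized problems, whose minimizers generalize whichever solver computes them [10]. We leave open the best exponents, the case of minibatches resampled from the training set, and whether (A3) can be removed from Theorem 1 when $\alpha<1$.
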